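# Nearly Linearly Many Scenarios Suffice for PCA-Based Uncertainty Sets under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to build an uncertainty set for robust optimization is to apply principal component analysis (PCA) to $N$ scenarios in $\mathbb R^m$ and take their bounding box along the principal directions. The directions and the ranges then come from the same data. Scenario theory for fixed boxes does not apply, and the standard uniform convergence bound requires about $m^2/\epsilon$ scenarios to certify coverage $1-\epsilon$. We prove that, up to a polylogarithmic factor, $m/\epsilon$ independent scenarios suffice for every log-concave distribution. No eigenvalue gap or condition number is assumed. The reason is that, once $N/m$ exceeds a polylogarithm, the empirical tails along all sample principal directions bound the true tails, up to a factor close to one and a polylogarithmic number of scenarios. For mixtures of $K$ log-concave distributions, each with covariance at least $1/\Delta$ times the total covariance, $Km/\epsilon$ scenarios suffice up to a polylogarithmic factor that also involves $\Delta$. This order is optimal up to logarithms for large $m$, $K\le m/2$, $\epsilon\le1/100$ and polynomially large $\Delta$. Some logarithmic factor is necessary: for standard normal data, the coverage tends to zero when $N\le10^{-4}m(\ln m/\ln\ln m)^2$. Our upper bounds carry a large power of the logarithm and describe orders of growth only.

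*Key words:* robust optimization, principal component analysis, sample complexity, log-concave distributions

## 1. Introduction

Robust optimization (RO) protects a decision against all parameter values in an uncertainty set. If the set contains a new realization with probability $1-\epsilon$, then every static or adaptive model built on it inherits that level of protection. The number of scenarios needed for such coverage is therefore a basic measure of a data-driven set.

PCA gives sets that reflect correlations and have few facets. Ning and You (2018) combined it with kernel smoothing. Cheramin, Cheng, Chen and Pinar (2021) proposed the smallest box that contains the scenarios and is aligned with their principal directions. They stated that $\lceil\frac1\epsilon\frac e{e-1}(2m-1+\ln\frac1\beta)\rceil$ scenarios give coverage $1-\epsilon$ with confidence $1-\beta$, and they proposed improving this number as future work.

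That number comes from Margellos et al. (2014), whose axes are fixed before the data are seen. Principal directions are fitted to the same scenarios that determine the ranges. There are two standard ways to handle this dependence. The first changes the set by reserving independent data for calibration (Hong et al. 2021, Chen et al. 2026). The second treats each of the $2m$ faces as an arbitrary empty half-space. The bound of Blumer et al. (1989) then requires
$$N=O\Big(\frac m\epsilon\Big(m\ln\frac m\epsilon+\ln\frac1\beta\Big)\Big).$$
We know of no better published guarantee for the unmodified set that covers all log-concave distributions.

The dependence has real effects. In-sample and out-of-sample principal component scores differ in high dimensions (Lee et al. 2010), and unsupervised preprocessing can bias validation (Moscovich and Rosset 2022). Eigenvector perturbation bounds do not settle the matter, because without eigenvalue gaps the sample directions need not approach any fixed directions. Spectral results for log-concave samples (Pajor and Pastur 2009, Bao and Xu 2022, Fan et al. 2026, Ma and Misiakiewicz 2026) describe eigenvalues and show that eigenvectors are delocalized. They do not bound the probability of falling beyond the largest observed score.

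Our contributions are the following. All concern independent, identically distributed scenarios.

1. We prove a tail comparison for principal components (Theorem 1). For any log-concave distribution and $N\ge m\operatorname{polylog}(N/\beta)$, with confidence $1-\beta$, every half-space normal to a sample principal direction has probability at most $1+o(1)$ times its empirical frequency, plus $\operatorname{polylog}(N/\beta)/N$. The uniform convergence bound has an extra factor $m$ in the last term.

2. We deduce that the PCA box needs only $m/\epsilon$ scenarios, up to logarithms, for log-concave uncertainty. For mixtures of $K$ log-concave distributions it needs $Km/\epsilon$, with logarithmic dependence on a nondegeneracy parameter $\Delta$ (Corollary 1).

3. We show that these orders are optimal up to logarithms, in the parameter ranges of Theorems 2 and 3. Theorem 2 also shows that Theorem 2 and Corollary 1 of Cheramin et al. (2021) fail in high dimensions, even for the standard normal distribution.

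The proof counts eigenvectors with an underpopulated tail by a smoothed Kac–Rice integral. Determinant concentration is an established tool for such integrals (Ben Arous et al. 2022). We obtain the precision needed here from a discrete form of the method of characteristics (see von Soosten and Warzel 2019). The main new step exchanges a block of typical scenarios for a few tail scenarios while keeping the candidate eigenvector fixed. It combines an entropy argument in the spirit of Csiszár (1984) with the Gaussian comparison theorems of Eldan and Lehec (2014) and Bizeul and Klartag (2025).

Section 2 gives the setting and the cited facts. Section 3 proves the determinant estimate, and Section 4 proves the exchange inequality. Section 5 derives the guarantees, Section 6 gives the lower bounds, and Section 7 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. A scalar added to a matrix stands for that multiple of the identity, and $\mathrm i$ is the imaginary unit. The letters $c,C$ and the constants in $O(\cdot)$ are positive and universal, and may change between lines. A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Throughout, $m\ge2$, and $\ell\ge\ell_0$ for a sufficiently large universal constant $\ell_0$.

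## 2. Scenario-Induced Uncertainty Sets

### 2.1. The PCA Box

Let $\mathcal S=\{s_1,\dots,s_N\}$ consist of independent scenarios with law $\mathbb P_s$ on $\mathbb R^m$. Let $\bar s$ be their mean and $\widehat\Sigma=\frac1{N-1}\sum_j(s_j-\bar s)(s_j-\bar s)^\top$. For any orthonormal eigenbasis $d_1,\dots,d_m$ of $\widehat\Sigma$, define
$$\mathcal U_{\rm PCA}(\mathcal S)=\Big\{s:\ \min_jd_i^\top s_j\le d_i^\top s\le\max_jd_i^\top s_j,\ \forall i\in[m]\Big\}.$$
This is the set of Cheramin et al. (2021) with all components retained. Its *violation probability* is $V(\mathcal S)=\mathbb P_s\{s\notin\mathcal U_{\rm PCA}(\mathcal S)\}$.

We call $\mathbb P_s=\sum_{a=1}^K\pi_aP_a$ a *$(K,\Delta)$-mixture* if each $P_a$ has a log-concave density and
$$\Sigma\preceq\Delta\Sigma_a,\qquad\forall a\in[K].$$
Here $\Sigma$ and $\Sigma_a$ are the covariance matrices of $\mathbb P_s$ and $P_a$. The condition is affine invariant, so it does not restrict the eigenvalues of $\Sigma$. Every log-concave density, including any Gaussian density and the uniform density on any convex body, gives a $(1,1)$-mixture.

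### 2.2. Log-Concave Distributions

A random vector is *isotropic* if it has mean zero and identity covariance. We use three sets of facts, in dimensions at most $e^\ell$.

**(F1)** Log-concavity is preserved by marginals, affine slices and convolutions (Prékopa 1973). An isotropic log-concave density $f$ in dimension one or two satisfies $f(y)\le Ce^{-c|y|}$, and $f(y)\ge c$ for $|y|\le c_0$, where $c_0\in(0,1)$ is universal. In dimension one, $f\le1$ and each half-line starting at zero has mass at least $1/e$. These bounds are standard; see Lovász and Vempala (2007, Section 5).

**(F2)** An isotropic log-concave vector $y$ has Poincaré constant at most $C\ell$ (Klartag 2023). Consequently (see Milman 2009), for locally Lipschitz $F$ and $p\ge2$,
$$\|F(y)-\mathbb EF(y)\|_p\le Cp\sqrt\ell\,\big\||\nabla F(y)|\big\|_p.$$

**(F3)** If $y$ is isotropic and log-concave, $G$ is standard normal and $g$ is a gauge, then
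$$\frac c\ell\,\mathbb Eg(G)\le\mathbb Eg(y)\le C\ell\,\mathbb Eg(G).$$
This is Corollary 1.6 of Bizeul and Klartag (2025), whose upper bound rests on Eldan and Lehec (2014). In dimension one it follows from (F1).

Lemmas 1–4 and Proposition 1 share the following setting. Let $y,y_1,y_2,\dots$ be independent with an isotropic log-concave law $\mu$ on $\mathbb R^m$. Put $M=m+1$, $x=(y,1)$ and $x_j=(y_j,1)$, so that $\mathbb Exx^\top=I_M$. Fix an integer $n$ and a deterministic real symmetric $M\times M$ matrix $A$, and suppose that
$$m\ell^{600}\le n\le e^\ell,\qquad\|A\|\le e^{22\ell}.\tag{1}$$
Write $H_k=A+\sum_{j\le k}x_jx_j^\top$.

For a complex symmetric matrix $B$, (F1) and Minkowski's inequality give $\||Bx|\|_p\le Cp\|B\|_F$. By (F2), the centered variable $q=x^\top Bx-\operatorname{tr}B$ therefore satisfies
$$\|q\|_p\le Cp^2\sqrt\ell\,\|B\|_F,\qquad\mathbb P\{|q|>\ell^{13}\|B\|_F\}\le e^{-\ell^6}.\tag{2}$$
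The second bound uses $p=\ell^6$. Applying (F1) to each coordinate also gives
$$\mathbb P\Big\{\max_{j\le n}|x_j|>e^{2\ell}\Big\}\le e^{-M\ell^4}.\tag{3}$$

## 3. Concentration of a Regularized Determinant

The next lemma says that the log-determinant is deterministic up to a power of $\ell$, uniformly in $A$.

**Lemma 1.** *There is a number $\Phi\le M\ell^2$, depending only on $A,n,\ell$, with the following property. Suppose $n-\sqrt{n/m}\le n'\le n$, $\alpha$ is real with $|\alpha|\le\sqrt{n/m}$, and $e^{-9\ell}\le\eta\le1$. Then $X=\ln|\det(H_{n'}-\alpha-\mathrm i\eta)|$ satisfies*
$$\mathbb P\{X>\Phi+\ell^{43}\}\le e^{-\ell^3},\qquad\mathbb Ee^{-X}\le e^{-\Phi+\ell^{43}}.$$

*Proof.* **Step 1: reduction.** We always have $X\ge-9M\ell$, and $X\le CM\ell$ outside the event in (3). If $M\le2\ell^{40}$, take $\Phi=0$. Otherwise, for every $L\in[\ell^{40},M/2]$ we will find $\Phi_L$, not depending on $n',\alpha,\eta$, such that
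$$\mathbb P\{|X-\Phi_L|>L\ell^2\}\le e^{-L\ell^3}.\tag{4}$$

Given (4), set $\Phi=\Phi_{\ell^{40}}$. Intersecting events of high probability shows that $\Phi\le M\ell^2$ and $|\Phi_L-\Phi|\le2L\ell^2$. Hence $\mathbb P\{\Phi-X>\sigma\}\le e^{-\sigma\ell/3}$ for $3\ell^{42}\le\sigma\le\frac32M\ell^2$. Larger values of $\Phi-X$ are impossible. Both claims follow.

**Step 2: a deterministic path.** For $\operatorname{Im}z>0$, the equation
$$h=\operatorname{tr}\Big(A-z+\frac n{1+h}\Big)^{-1}$$
has a unique solution with $\operatorname{Im}h>0$. Moreover, $h(z)/M$ is the Stieltjes transform of a probability measure (Marchenko and Pastur 1967, Silverstein and Bai 1995). For $z=\mathrm i\eta_n$ and $0\le k\le n$, put
$$\delta=\frac1{1+h},\qquad\rho=\frac{\operatorname{Im}h}{|1+h|^2},\qquad z_k=\mathrm i\eta_n-(n-k)\delta,\qquad\eta_k=\operatorname{Im}z_k=\eta_n+(n-k)\rho.$$
Then $h=\operatorname{tr}(A-z_0)^{-1}$. Cauchy–Schwarz gives $|h|^2\le M\operatorname{Im}h/\eta_0\le M|1+h|^2/n$, so $|h|\le2\sqrt{M/n}\le1/10$.

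The continuous function $\eta_n\operatorname{Im}h(\mathrm i\eta_n)$ thus tends to $0$ at zero and to $M$ at infinity. Choose $\eta_n$ so that it equals $L$. Since $L\ge M\eta_n^2/(\|A\|+\eta_n+2n)^2$, we have
$$\tfrac12L\sqrt{n/M}\le\eta_n\le3(\|A\|+2n).$$
Comparison with integrals gives
$$\sum_{j\le k}\frac\rho{\eta_j}\le C\ell,\qquad\sum_{j\le k}\frac\rho{\eta_j^2}\le\frac C{\eta_k},\qquad\sum_{j\le k}\frac\rho{\eta_j^3}\le\frac C{\eta_k^2}.\tag{5}$$

**Step 3: adding one scenario.** Let $h_k=\operatorname{tr}(H_k-z_k)^{-1}$ and $D_k=h_k-h$, so that $D_0=0$. Let $k_*$ be the first $k\le n$ with $|D_k|>L/\eta_k$, and let $k_*=n$ if there is none. At step $k$ put
$$R=(H_{k-1}-z_k)^{-1},\qquad q_i=x_k^\top R^ix_k-\operatorname{tr}R^i\quad(i=1,2).$$
Call the step *regular* if $|q_i|\le\ell^{13}\|R^i\|_F$ for both $i$.

Suppose $k\le k_*$. We have $\|(H_{k-1}-z_{k-1})^{-1}\|_F^2=\operatorname{Im}h_{k-1}/\eta_{k-1}$. Replacing $z_{k-1}$ by $z_k=z_{k-1}+\delta$ multiplies each eigenvalue of this resolvent by $1+O(1/\eta_k)$. Therefore
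$$\|R\|_F^2\le\frac{\operatorname{Im}h}{\eta_k}\Big(1+C\frac{\eta_n}{\eta_k}\Big),\qquad\operatorname{tr}R=h_{k-1}+\delta\operatorname{tr}R^2+O(\rho/\eta_k^2).\tag{6}$$
In particular, $\|R^2\|_F^2\le C\rho/\eta_k^3$, $\operatorname{tr}R-h=D_{k-1}+O(\rho/\eta_k)$ and $|\operatorname{tr}R|\le1/4$. The Sherman–Morrison formula gives
$$h_k=\operatorname{tr}R-\frac{\operatorname{tr}R^2+q_2}{1+\operatorname{tr}R+q_1}.\tag{7}$$

At a regular step $|q_1|\le1/4$. Expanding (7) in $q_1,q_2$ and using (6), we obtain
$$D_k=(1+a_k)D_{k-1}+\xi_k+O(\ell^{26}\rho/\eta_k^2),$$
where
$$a_k=\frac{\operatorname{tr}R^2}{(1+h)(1+\operatorname{tr}R)},\qquad\xi_k=\frac{q_1\operatorname{tr}R^2}{(1+\operatorname{tr}R)^2}-\frac{q_2}{1+\operatorname{tr}R}.$$
These satisfy
$$|a_k|\le\frac\rho{\eta_k}\Big(1+C\frac{\eta_n}{\eta_k}\Big),\qquad|\xi_k|\le C\ell^{13}\sqrt{\rho/\eta_k^3}.\tag{8}$$

At any step, the fraction in (7) has modulus at most $1/\eta_k$, because $|x_k^\top R^2x_k|\le\operatorname{Im}(x_k^\top Rx_k)/\eta_k$. An irregular step therefore satisfies $D_k=(1+a_k)D_{k-1}+O(1/\eta_k)$.

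**Step 4: the trace stays near $h$.** By (2), the probability of at least $L/\ell^2$ irregular steps is at most $(2ne^{-\ell^6})^{L/\ell^2}\le e^{-L\ell^4/2}$.

Set $\xi_k=0$ at irregular steps and after $k_*$. By (2) and Cauchy–Schwarz, the conditional mean of $\xi_k$ given the past is $O(e^{-\ell^5}/\eta_k)$. Azuma's inequality, (5) and (8) then show that $|\sum_{j\le k}\xi_j|\le L/(\ell^2\eta_k)$ for all $k$, except with probability $4n\exp(-cL^2/\ell^{30})$.

Outside these exceptional events, $U_k=D_k-\sum_{j\le k}a_jD_{j-1}$ satisfies $|U_k|\le CL/(\ell^2\eta_k)$ for $k\le k_*$. Since $1+\rho/\eta_i=\eta_{i-1}/\eta_i$, (5) and (8) give $\prod_{j<i\le k}(1+|a_i|)\le C\eta_j/\eta_k$. The discrete Gronwall inequality yields
$$|D_k|\le|U_k|+C\sum_{j\le k}|a_j||U_{j-1}|\frac{\eta_j}{\eta_k}\le\frac{CL}{\ell\eta_k}<\frac L{\eta_k}.$$
Thus $k_*=n$, and this bound holds for all $k\le n$.

**Step 5: the determinant.** Let $\Lambda_k=\ln|\det(H_k-z_k)|$. By the determinant lemma and (6),
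$$\Lambda_k-\Lambda_{k-1}=\ln|1+\operatorname{tr}R+q_1|-\operatorname{Re}(\delta\operatorname{tr}R)+O(\rho/\eta_k).$$
The function $\psi(z)=\ln|1+z|-\operatorname{Re}(\delta z)$ has a critical point at $h$. At a regular step the increment therefore equals
$$\psi(h)+\operatorname{Re}\frac{q_1}{1+\operatorname{tr}R}+O\Big(\frac{L^2}{\eta_k^2}+\frac{\ell^{26}\rho}{\eta_k}\Big).$$

The error terms sum to $O(L)$, by (5) and $\rho\eta_n\ge cL$. As in Step 4, all partial sums of the middle terms have modulus at most $L$, except with probability $2n\exp(-cL^2/\ell^{27})$. Outside the event in (3), an irregular step contributes $O(\ell)$, because $|1+x_k^\top Rx_k|^{\pm1}\le1+|x_k|^2/\eta_k$. Put $\Phi_L=\Lambda_0+n\psi(h)$. Since $|\psi(h)|\le C\sqrt{m/n}$, we get $\Lambda_{n'}=\Phi_L+O(L)$.

It remains to move the spectral parameter. The point $z'=\alpha+\mathrm i\eta_n$ satisfies $|z'-z_{n'}|\le3\sqrt{n/m}\le C\eta_n/L$. Replacing $z_{n'}$ by $z'$ changes the log-determinant by
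$$O\big(|z'-z_{n'}||h_{n'}|+|z'-z_{n'}|^2L/\eta_n^2\big)=O(1).$$
It also leaves $\eta_n\operatorname{Im}\operatorname{tr}(H_{n'}-z')^{-1}\le CL$.

The derivative of $\ln|\det(H_{n'}-\alpha-\mathrm i\sigma)|$ with respect to $\ln\sigma$ is $\sigma\operatorname{Im}\operatorname{tr}(H_{n'}-\alpha-\mathrm i\sigma)^{-1}$, which is positive and increasing in $\sigma$. Lowering $\sigma$ from $\eta_n$ to $\eta$ thus costs at most $CL\ln(\eta_n/\eta)\le CL\ell$. The exceptional probabilities total at most $e^{-L\ell^3}$, which proves (4). ∎

## 4. Exchanging Scenarios

Put
$$t=\lceil\ell^{46}\rceil,\qquad T=t^3,\qquad n'=n-T+t+1.$$
By (1), $n\ge mt^{13}$. We will remove $T$ scenarios and insert $t+1$ new ones.

### 4.1. Typical Blocks

Fix a unit vector $\theta\in\mathbb R^m$ and a function $\kappa(u)=\kappa_1u+\kappa_0$ with $\kappa_0^2+\kappa_1^2=1$. Write $y_j=u_j\theta+v_j$ with $v_j\in\theta^\perp$, and similarly $y=u\theta+v$. Given the $u_j$, the $v_j$ are independent and log-concave. Let $S=\sum_{j\le T}\kappa(u_j)v_j$.

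For universal constants $c_1,C_1$, call $(u_1,\dots,u_T)$ *typical* if:

- (a) $|u_j|\le\ell^2$ for all $j$;
- (b) at least $c_1T$ of the vectors $\kappa(u_j)v_j$ have conditional covariance at least $c_1I$;
- (c) $|\mathbb E[S\mid u_1,\dots,u_T]|\le C_1\sqrt T$.

**Lemma 2.** *The constants can be chosen so that, for every $|\sigma|\le t\ell^2$,*
$$\mathbb P\Big\{(u_1,\dots,u_T)\text{ is typical and }\Big|\sum_{j\le T}u_j-\sigma\Big|\le\frac{c_0}2\Big\}\ge\frac c{\sqrt T}.$$

*Proof.* By (F1), applied to $\sum_ju_j/\sqrt T$, the condition on the sum has probability at least $c_2/\sqrt T$ for a universal $c_2$. Condition (a) fails with probability at most $CTe^{-c\ell^2}$.

Let $f$ be the density of $u$, and let $\phi\in\theta^\perp$ be a unit vector. Applying (F1) to $(u,\phi^\top v)$ shows that the conditional density of $\phi^\top v$ at $z$ is at most $Ce^{-c|z|}/f(u)$. For $|u|\le c_0$ this density is bounded by a constant, so $\operatorname{Cov}(v\mid u)\succeq cI$. Also, $|\kappa|\ge c_0/2$ on one of the intervals $\pm[c_0/2,c_0]$. For small $c_1$, condition (b) therefore fails with probability at most $e^{-cT}$.

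The same density bound shows that $\bar v(u)=\mathbb E[v\mid u]$ satisfies $|\bar v(u)|\le C(1+\ln(1/f(u)))$. Hence
$$\mathbb E|\kappa(u)\bar v(u)|^2\le C\int(1+u^2)\sqrt{f(u)}\,du\le C.$$
Isotropy gives $\mathbb E\kappa(u)\bar v(u)=0$.

If (c) fails, the sum of $\kappa(u_j)\bar v(u_j)$ over one of the two halves of the block has norm above $C_1\sqrt T/2$. This has probability at most $C/C_1^2$. Given that half, the condition on $\sum_ju_j$ has probability at most $C/\sqrt T$, by (F1) for the other half. Taking $C_1$ large completes the proof. ∎

The next lemma shows that a convex set containing most sums over a typical block also contains short sums of much rarer scenarios.

**Lemma 3.** *There is a universal $\epsilon_1\in(0,1/4)$ with the following property. Fix a typical $(u_1,\dots,u_T)$ and a closed convex set $\mathcal C\subset\theta^\perp$ with $\mathbb P\{S\notin\mathcal C\mid u_1,\dots,u_T\}\le\epsilon_1$. Then there is a set $\mathcal G\subset\{y:|u|\le\ell^2\}$ with $\mu(\mathcal G)\ge1-e^{-c\ell^2}$ such that*
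$$\sum_{i=0}^t\kappa(u_i')v_i'\in\mathcal C\qquad\text{whenever }y_i'=u_i'\theta+v_i'\in\mathcal G\text{ for all }i.$$

*Proof.* We work conditionally on $u_1,\dots,u_T$. Let $S_0=S-\mathbb ES$, let $\Sigma_S$ be its covariance, and let $\mathcal C_0=\mathcal C-\mathbb ES$. If $\xi\notin\mathcal C_0$, separation gives a unit vector $\phi$ with $\mathbb P\{\phi^\top S_0\ge\phi^\top\xi\}\le\epsilon_1$.

By (F1), a centered log-concave variable exceeds one tenth of its standard deviation with probability at least $1/4$. Thus $\mathcal C_0$ contains the image of the unit ball under $\frac1{10}\Sigma_S^{1/2}$.

Next, split the block into $k$ groups that share the indices in (b) nearly equally. Applying the same bound to each group gives $\mathbb P\{\phi^\top S_0\ge c\sqrt{kT}\}\ge4^{-k}$. Choose the constant $k$ large and $\epsilon_1<4^{-k}$. Then $\mathcal C_0$ also contains the centered ball of radius $2C_1\sqrt T$.

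Let $g$ be the Minkowski functional of $\mathcal C_0$. It is $C/\sqrt T$-Lipschitz, and (c) gives $g(-\mathbb ES)\le1/2$. Consequently,
$$g(\xi)<1/2\quad\Longrightarrow\quad\xi\in\mathcal C.\tag{9}$$

As a function of the isotropic vector $\Sigma_S^{-1/2}S_0$, the variable $g(S_0)$ is $10$-Lipschitz and has median at most one. By (F2), $\mathbb Eg(S_0)\le C\sqrt\ell$. By (F3), $\mathbb Eg(\Sigma_S^{1/2}G)\le C\ell^{3/2}$. Since $\Sigma_S\succeq c_1^2TI$, Jensen's inequality gives $\mathbb Eg(G)\le C\ell^{3/2}/\sqrt T$.

Under $\mu$, the vectors $\pm v$ are isotropic and log-concave in $\theta^\perp$. A second use of (F3) gives $\mathbb Eg(\pm v)\le C\ell^{5/2}/\sqrt T$. Define
$$\mathcal G=\big\{y:\ |u|\le\ell^2,\ \max\{g(v),g(-v)\}\le\ell^3/\sqrt T\big\}.$$
It has the required measure by (F1) and by (F2) with $p=\ell^2$. For points of $\mathcal G$, the sum in the statement has gauge at most $(t+1)(1+\ell^2)\ell^3/t^{3/2}<1/2$. Now apply (9). ∎

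### 4.2. The Exchange Inequality

Let $\varphi(\xi)=e^{-|\xi|^2/2}$, and let $e_M$ be the last coordinate vector. Write $w\in\mathbb R^M$ as $(r\theta,b)$ with $r\ge0$ and $|\theta|=1$. Define
$$\Omega=\{w:\ r\ge e^{5\ell},\ |w|\le e^{9\ell}\},\qquad\Gamma=\{(\alpha,\gamma)\in e^{-9\ell}\mathbb Z\times\mathbb Z:\ |\alpha|\le T^2,\ |\gamma|\le e^{10\ell}\}.$$
Let $B(w,p)$ be the half-space of the form $\{y:\theta^\top y>\tau\}$ that has $\mu$-measure $p$. Let $\#_n$ count the points among $y_1,\dots,y_n$ that lie in it.

**Lemma 4.** *For $w\in\Omega$, $1/n\le p<1$ and every integer $k\ge0$,*
$$\mathbb E\big[\varphi(H_nw)\mathbf 1\{\#_n\le k\}\big]\le2e^{-mt}+e^{6\ell}\Big(\frac{k+t+1}{pn'}\Big)^t\sum_{(\alpha,\gamma)\in\Gamma}\mathbb E\,\varphi\big((H_{n'}-\alpha)w-\gamma e_M\big).$$

*Proof.* Take $\kappa(u)=(ru+b)/|w|$. Let $Q$ be the orthogonal projection onto the span of $(\theta,0)$ and $e_M$. Put $Q^\perp=I-Q$ and identify its range with $\theta^\perp$. Both $QH_nw$ and $\#_n$ depend only on $\mathbf u=(u_1,\dots,u_n)$, whereas
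$$Q^\perp H_nw=Q^\perp Aw+|w|\sum_{j\le n}\kappa(u_j)v_j.$$
Define
$$\chi(\mathbf u)=\mathbf 1\{|QH_nw|\le e^\ell,\ \#_n\le k\},\qquad Z(\mathbf u)=\mathbb E[\varphi(Q^\perp H_nw)\mid\mathbf u],\qquad J=\mathbb E[\chi Z].$$
The left side of the lemma is at most $J+e^{-mt}$. We may therefore assume $J\ge e^{-mt}$.

**Step 1: one block is almost unaffected by the weight.** Let $\nu$ have density $\chi\,\varphi(Q^\perp H_nw)/J$ with respect to $\mu^{\otimes n}$. This law is exchangeable, and its relative entropy is at most $mt$. By the chain rule, the same bound holds for the law of $\mathbf u$. It also holds for the average conditional relative entropy of $(v_j)_{j\le n}$ given $\mathbf u$.

Let $\mathcal T$ consist of the last $T$ indices. Relative entropy with respect to a product measure is superadditive. Using $\lfloor n/T\rfloor$ disjoint blocks and exchangeability, we bound each of the following by $2mtT/n\le t^{-8}$:

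- the relative entropy of the law of $\mathbf u_{\mathcal T}$;
- the $\nu$-average of the relative entropy of $(v_j)_{j\in\mathcal T}$ given the whole vector $\mathbf u$.

In both cases the reference is the corresponding law under $\mu^{\otimes n}$. Call $\mathbf u$ *stable* if the conditional relative entropy in the second item is at most $\epsilon_1^2/2$. Markov's inequality gives $\nu\{\mathbf u\text{ is not stable}\}\le Ct^{-8}$.

**Step 2: a convex set.** By (F1), the function
$$F(\xi)=\mathbb E\big[\varphi(Q^\perp H_{n-T}w+|w|\xi)\mid\mathbf u\big]$$
is continuous and log-concave on $\theta^\perp$. Let $S=\sum_{j\in\mathcal T}\kappa(u_j)v_j$. Given $\mathbf u$, the $\nu$-law of $(v_j)_{j\in\mathcal T}$ has density $F(S)/Z(\mathbf u)$ with respect to the reference law.

For stable $\mathbf u$, Pinsker's inequality therefore shows that the convex set $\mathcal C=\{F\ge Z(\mathbf u)/2\}$ contains $S$ with reference probability at least $1-\epsilon_1$. If $\mathbf u_{\mathcal T}$ is also typical, Lemma 3 supplies a set $\mathcal G(\mathbf u)$.

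**Step 3: new scenarios.** Independently draw $y_1',\dots,y_t'$ from $\mu$ conditioned on $B(w,p)$, and draw $y_0'$ from $\mu$. Let $\mathcal E$ be the event that $\mathbf u$ is stable, $\mathbf u_{\mathcal T}$ is typical, all $y_i'$ lie in $\mathcal G(\mathbf u)$, and
$$\Big|\sum_{j\in\mathcal T}u_j-\sum_{i=0}^tu_i'\Big|\le e^{-4\ell}.\tag{10}$$
We claim that $\mathcal E$ has probability at least $e^{-5\ell}$ when $\mathbf u$ is drawn from $\nu$.

With probability at least $1/2$, the sum $\sigma=\sum_{i=1}^tu_i'$ satisfies $|\sigma|\le t\ell^2$. Fix such a value. By Lemma 2, Step 1 and Pinsker's inequality, the following hold together with probability at least $ct^{-3/2}-t^{-4}-Ct^{-8}$: the vector $\mathbf u$ is stable, $\mathbf u_{\mathcal T}$ is typical, and $|\sum_{\mathcal T}u_j-\sigma|\le c_0/2$. By (F1), the variable $u_0'$ then achieves (10) with probability at least $ce^{-4\ell}$. Finally, requiring membership in $\mathcal G(\mathbf u)$ removes probability at most $(t+1)e^{-c\ell^2}/p$. This proves the claim.

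On $\mathcal E$, Lemma 3 gives $F(\sum_i\kappa(u_i')v_i')\ge Z(\mathbf u)/2$. Put $x_i'=(y_i',1)$ and $H'=H_{n-T}+\sum_{i=0}^tx_i'x_i'^\top$. The event $\mathcal E$ depends only on $\mathbf u$ and the new points. With the original points again distributed as $\mu^{\otimes n}$, we conclude that
$$e^{-5\ell}J\le\mathbb E[\chi Z\mathbf 1_{\mathcal E}]\le2\,\mathbb E\big[\chi\mathbf 1_{\mathcal E}\,\varphi(Q^\perp H'w)\big].\tag{11}$$

**Step 4: restoring symmetry.** One scenario contributes $((ru^2+bu)\theta,\ ru+b)$ to $QH'w$. Write $QH'w=\alpha w+\gamma e_M$. When $\chi\mathbf 1_{\mathcal E}=1$, (10) and $|b|/r\le e^{4\ell}$ give
$$|\alpha|\le2+(T+t+1)\ell^4\le T^2,\qquad|\gamma|\le e^{10\ell}.$$
Rounding $(\alpha,\gamma)$ to $\Gamma$ changes $\alpha w+\gamma e_M$ by a vector of length at most two in the range of $Q$. Hence
$$\varphi(Q^\perp H'w)\le e^2\,\Xi,\qquad\Xi=\sum_{(\alpha,\gamma)\in\Gamma}\varphi\big((H'-\alpha)w-\gamma e_M\big).$$

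The function $\Xi$ is symmetric in the $n'$ points that form $H'$. When $\chi=1$, at most $k+t+1$ of these points lie in $B(w,p)$. Removing the conditioning on $y_1',\dots,y_t'$ introduces a factor $p^{-t}$ and the indicator that $t$ specified points lie in $B(w,p)$. Averaged over permutations of the $n'$ points, this indicator is at most $((k+t+1)/n')^t$. Substituting into (11) proves the lemma. ∎

## 5. Probabilistic Guarantees

We first treat a fixed matrix $A$. Call a unit vector $\theta_0\in\mathbb R^m$ *almost null* if some $w_0=(\theta_1,b_0)\in\mathbb R^M$ satisfies
$$|\theta_1-\theta_0|\le e^{-6\ell},\qquad|w_0|\le e^{2\ell},\qquad|H_nw_0|\le e^{-6\ell}.$$

**Proposition 1.** *Under (1), with probability at least $1-e^{-\ell^2}$, every almost null $\theta_0$ and every $\tau\in\mathbb R$ satisfy*
$$n\,\mu\{\theta_0^\top y>\tau\}\le(1+1/\ell)\,\#\{j\le n:\theta_0^\top y_j>\tau\}+\ell^{47}.\tag{12}$$

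*Proof.* By (3) and Lemma 1, except with probability $2e^{-\ell^3}$,
$$\max_j|x_j|\le e^{2\ell}\quad\text{and}\quad|\det(H_n-\mathrm i)|\le e^{\Phi+\ell^{43}}.\tag{13}$$
Let $\mathcal B_k$ be the event that (13) holds and (12) fails for some $\theta_0,\tau$ whose count on the right is $k$. Define $p$ by $np=(1+1/\ell)k+\ell^{47}-1$. We may assume $p<1$, since otherwise $\mathcal B_k$ is empty.

Suppose $\mathcal B_k$ occurs, and put $w_*=e^{6\ell}w_0$. Every $w=(r\theta,b)$ with $|w-w_*|\le e^\ell$ lies in $\Omega$ and has $|\theta-\theta_0|\le4e^{-5\ell}$. The half-space $\{\theta^\top y>\tau+4e^{-3\ell}\}$ therefore contains at most $k$ sample points. By (F1) and (3), its measure is at least $\mu\{\theta_0^\top y>\tau\}-1/n>p$. Thus $\#_n\le k$ for $B(w,p)$.

Since $|H_nw_*|\le1$, the symmetry $\xi\mapsto-\xi$ gives
$$\int_\Omega\varphi(H_nw)\mathbf 1\{\#_n\le k\}\,dw\ \ge\ e^{-1/2}\int_{|\xi|\le e^\ell}\varphi(H_n\xi)\varphi(\xi)\,d\xi\ \ge\ \frac{(2\pi)^{M/2}}{4|\det(H_n-\mathrm i)|}.\tag{14}$$
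The last step uses the fact that a centered Gaussian vector with covariance at most $I_M$ has norm at most $\sqrt{2M}$ with probability at least $1/2$.

For the other direction, put $\eta=e^{-9\ell}$. Then $\varphi(\eta w)\ge e^{-1/2}$ on $\Omega$, so completing the square gives
$$\int_\Omega\varphi\big((H_{n'}-\alpha)w-\gamma e_M\big)\,dw\le\frac{e^{1/2}(2\pi)^{M/2}}{|\det(H_{n'}-\alpha-\mathrm i\eta)|}.\tag{15}$$
Lemma 1 bounds the expectation of the right side, because $T^2\le\sqrt{n/m}$.

We have $|\Gamma|\le e^{21\ell}$ and $\operatorname{vol}\Omega\le e^{10M\ell}$. Moreover, $np\ge(1+1/\ell)(k+t+1)$, which gives $(k+t+1)/(pn')\le e^{-1/(2\ell)}$. Integrating Lemma 4 over $\Omega$ and using (13)–(15), we obtain
$$\mathbb P(\mathcal B_k)\le Ce^{\Phi+\ell^{43}}\Big(e^{10M\ell-mt}+e^{27\ell-t/(2\ell)}e^{-\Phi+\ell^{43}}\Big)\le e^{-\ell^{44}}.$$
Here we used $\Phi\le M\ell^2$ and $t\ge\ell^{46}$. Summing over $0\le k\le n$ completes the proof. ∎

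We can now prove the main result.

**Theorem 1.** *Let $\mathbb P_s=\sum_a\pi_aP_a$ be a $(K,\Delta)$-mixture, let $0<\beta<1$, and let $\ell\ge\max\{\ell_0,\ln(KN\Delta/\beta)\}$. Call $a$ heavy if $N\pi_a\ge2m\ell^{600}$. With probability at least $1-\beta$, every eigenvector $d$ of $\widehat\Sigma$ and every $\tau\in\mathbb R$ satisfy*
$$\sum_{a\text{ heavy}}\pi_aP_a\{d^\top s>\tau\}\le\Big(1+\frac3\ell\Big)\frac{\#\{j:d^\top s_j>\tau\}}N+\frac{2K\ell^{47}}N.\tag{16}$$
*In particular, if $\mathbb P_s$ has a log-concave density and $N\ge2m\ell^{600}$, then (16) holds with $K=\Delta=1$ and with $\mathbb P_s\{d^\top s>\tau\}$ on the left.*

*Proof.* We may assume that some component is heavy, so that $N\ge m$. Generate each scenario together with its component label. Markov's inequality gives
$$|\Sigma^{-1/2}(\bar s-\mathbb Es)|\le\sqrt{2/\beta}\tag{17}$$
with probability at least $1-\beta/2$.

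Fix a heavy component $a$, with mean $\zeta_a$, and let $n$ be its number of scenarios. By Chernoff's bound, $n\ge(1-1/\ell)N\pi_a$ except with probability $e^{-\ell^2}$. Condition on labels satisfying this inequality and on all scenarios from the other components. Number the scenarios of component $a$ first.

For every $j\in[N]$, put $y_j=\Sigma_a^{-1/2}(s_j-\zeta_a)$ and $x_j=(y_j,1)$. The vectors $y_1,\dots,y_n$ are independent, isotropic and log-concave. Define
$$W=\sum_{j\le n}x_jx_j^\top,\qquad B=\operatorname{diag}(\Sigma_a^{-1},0),\qquad A_\lambda=\sum_{j>n}x_jx_j^\top-\lambda B.$$

We first replace the family $A_\lambda$ by a finite one. The resolvent $G_\lambda=(A_\lambda+\mathrm i)^{-1}$ satisfies
$$\Big\|\frac{dG_\lambda}{d\lambda}\Big\|=\|G_\lambda BG_\lambda\|\le\operatorname{tr}\big(B(A_\lambda^2+1)^{-1}\big)=-\frac d{d\lambda}\operatorname{tr}\arctan A_\lambda.$$
The curve $(G_\lambda)_{\lambda\in\mathbb R}$ therefore has length at most $4M$. Take an $e^{-22\ell}$-net of this curve, and clip the eigenvalues of the corresponding matrices $A_\lambda$ at $\pm e^{22\ell}$. Clipping changes the resolvent by at most $e^{-22\ell}$. We obtain a family $\mathcal A$ of at most $e^{24\ell}$ matrices satisfying (1), such that for every $\lambda$,
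$$\|(A+\mathrm i)^{-1}-G_\lambda\|\le2e^{-22\ell}\quad\text{for some }A\in\mathcal A.\tag{18}$$

This family does not depend on $y_1,\dots,y_n$. Except with conditional probability $e^{25\ell-\ell^2}$, the conclusion of Proposition 1 holds for all $A\in\mathcal A$, and $\|W\|\le e^{5\ell}$. Assume this and (17).

Suppose $(N-1)\widehat\Sigma d=\lambda d$. Scale $d$ so that $\theta_0=\Sigma_a^{1/2}d$ is a unit vector. Let $\bar y=N^{-1}\sum_{j\le N}y_j$ and $w=(\theta_0,-\theta_0^\top\bar y)$. Then
$$\sum_{j\le N}x_jx_j^\top w=\sum_{j\le N}(y_j,1)\,\theta_0^\top(y_j-\bar y)=\lambda Bw,$$
so $(A_\lambda+W)w=0$.

We have $\Sigma_a^{-1}\preceq\Delta\Sigma^{-1}$ and $\pi_a(\zeta_a-\mathbb Es)(\zeta_a-\mathbb Es)^\top\preceq\Sigma$. Together with (17), these give
$$|\bar y|\le\sqrt{\Delta/\pi_a}+\sqrt{2\Delta/\beta}\le e^\ell.$$
Thus $|w|\le1+e^\ell$ and $|(A_\lambda+\mathrm i)w|\le e^{7\ell}$.

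Choose $A$ as in (18), and set $w'=(A+\mathrm i)^{-1}(A_\lambda+\mathrm i)w$. Then
$$|w'-w|\le2e^{-15\ell},\qquad(A+W)w'=(W-\mathrm i)(w'-w).$$
The vector $w_0=\operatorname{Re}w'$ shows that $\theta_0$ is almost null for $A$, so (12) applies.

Multiply (12) by $\pi_a/n\le1/((1-1/\ell)N)$ and sum over the heavy components. This gives (16). The total failure probability is at most $\beta/2+Ke^{26\ell-\ell^2}\le\beta$. ∎

**Corollary 1.** *There is a universal constant $C$ such that, for every $(K,\Delta)$-mixture and all $\epsilon,\beta\in(0,1)$,*
$$N\ge C\,\frac{Km}\epsilon\,\ln^{600}\Big(\frac{Km\Delta}{\epsilon\beta}\Big)\quad\Longrightarrow\quad\mathbb P\{V(\mathcal S)\le\epsilon\}\ge1-\beta.$$

*Proof.* Take $\ell=\ell_0+\ln(KN\Delta/\beta)$. The complement of the box is the union of $2m$ open half-spaces with normals $\pm d_i$, none of which contains a scenario. The components that are not heavy have total weight at most $2Km\ell^{600}/N$. By Theorem 1, with probability at least $1-\beta$,
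$$V(\mathcal S)\le\frac{4Km\ell^{47}+2Km\ell^{600}}N\le\frac{3Km\ell^{600}}N.$$
The last expression decreases in $N$. It is at most $\epsilon$ at the stated threshold when $C$ is large. ∎

**Remark 1.** Theorem 1 is uniform in $\tau$, so it also covers less conservative sets. Suppose each face is moved inward, by any rule, and cuts off at most $k$ scenarios. On the same event, the violation probability is at most $(1+3/\ell)\,2mk/N+3Km\ell^{600}/N$.

**Remark 2.** For a log-concave distribution, consider the set that constrains only $m_1$ principal components and leaves the others free. By (16), it reaches coverage $1-\epsilon$ with $m+m_1/\epsilon$ scenarios, up to a polylogarithmic factor. The components may be selected after seeing the data.

## 6. Necessary Numbers of Scenarios

We first show that reusing the scenarios has a cost even for the standard normal distribution.

**Theorem 2.** *Let $\mathbb P_s=\mathcal N(0,I_m)$. With probability tending to one as $m\to\infty$, uniformly over $N>m$,*
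$$1-V(\mathcal S)\le\exp\Big(-\frac{c\,m}{N\ln^{3/2}N}\,N^{0.1\sqrt{m/N}}\Big).\tag{19}$$
*In particular, if $N\le10^{-4}m(\ln m/\ln\ln m)^2$, then $V(\mathcal S)\to1$ in probability.*

*Proof.* It suffices to treat sequences along which $m/N$ converges. Let $\lambda_i$ be the eigenvalues of $\widehat\Sigma$. The empirical law of $\sqrt{N/m}\,(\lambda_i-1)$ converges in probability to a standardized Marchenko–Pastur law, or to the semicircle law if $m/N\to0$ (Marchenko and Pastur 1967, Bai and Yin 1988).

Each limit has mean zero, variance one and support in $[-2,3]$. Its negative part therefore has mean at least $1/6$, so it gives mass at least $1/30$ to $(-\infty,-0.1)$. With probability tending to one, at least $m/40$ indices satisfy $\lambda_i\le1-0.1\sqrt{m/N}$.

By rotation invariance, the vector of centered scores $(d_i^\top(s_j-\bar s))_{j\le N}$ equals $\pm\sqrt{(N-1)\lambda_i}\,\omega_i$, where $\omega_i$ is uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^N$. Put $\sigma=\sqrt{2\ln(N\ln N)}$. The spherical cap bound gives
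$$\mathbb P\Big\{\max_j|d_i^\top(s_j-\bar s)|>\sigma\sqrt{\lambda_i}\Big\}\le2Ne^{-\sigma^2/2}=\frac2{\ln N}.$$
By Markov's inequality, with probability tending to one, at least $m/100$ indices have both a small eigenvalue and all centered scores bounded in modulus by $\sigma\sqrt{\lambda_i}$.

For such an index, choose the sign of $d_i$ so that $d_i^\top\bar s\le0$. The upper face then lies at or below $\sigma\sqrt{\lambda_i}$. A new scenario passes it with probability at least
$$\frac c\sigma e^{-\lambda_i\sigma^2/2}\ge\frac{c\,N^{0.1\sqrt{m/N}}}{N\ln^{3/2}N}.$$
Given $\mathcal S$, the variables $d_i^\top s$ are independent. This proves (19).

In the stated range with $N>m$, we have $N^{0.1\sqrt{m/N}}\ge\ln^{10}m$ and $N\ln^{3/2}N\le m\ln^4m$ for large $m$. The right side of (19) thus tends to zero. For $N\le m$, the box has volume zero. ∎

For fixed $\epsilon$ and $\beta$, the thresholds in Theorem 2 and Corollary 1 of Cheramin et al. (2021) are $O(m)$ and $O(m\ln m)$. Both eventually fall in the range where the coverage tends to zero. Inequality (19) also shows that, for large $m$ and $\epsilon,\beta\le1/2$, coverage $1-\epsilon$ requires $N\ge cm/(\epsilon\ln^{3/2}(m/\epsilon))$.

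We next show that the factor $K$ in Corollary 1 is needed.

**Theorem 3.** *There are universal constants $c_3,C,m_0$ with the following property. Let $m\ge m_0$, $2\le K\le m/2$, $0<\epsilon\le1/100$ and $N=\lfloor c_3Km/(\epsilon\ln m)\rfloor$. Then some $(K,N^C)$-mixture of Gaussian distributions satisfies $\mathbb P\{V(\mathcal S)>\epsilon\}\ge0.9$.*

*Proof.* If $N\le10m$, apply Theorem 2 with $K$ identical components. Assume $N>10m$ and put $p=m-K+1$.

Let $s=(z,v)$, where $z\sim\mathcal N(0,I_p)$ is independent of $v\in\mathbb R^{K-1}$. In component $0$, which has weight $1-8\epsilon$, let $v\sim\mathcal N(0,\sigma^2I)$. In component $a\in[K-1]$, which has weight $8\epsilon/(K-1)$, let $v\sim\mathcal N(e_a,\sigma^2I)$. For $0<\sigma\le1$, this is a $(K,2/\sigma^2)$-mixture. We first study regression residuals and then turn them into principal components by rescaling.

**Step 1: residuals for $\sigma=0$.** Put $n=8\epsilon N/(K-1)$, which lies between $4c_3m/\ln m$ and $16c_3m/\ln m$. With probability tending to one, each group $a\ge1$ has size $n_a\in[n/2,2n]$, and group $0$ has size at least $N/2$. Condition on such labels.

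Fix $a\ge1$. Regress the coordinate $v_a$ on a constant, $z$ and $v_1,\dots,v_{a-1}$ by least squares. Let $\mathcal R$ be the set of scenarios outside groups $1,\dots,a-1$. Let $\Pi$ be the projection in $\mathbb R^N$ that subtracts the mean within each of these groups and within $\mathcal R$.

Put $g=\Pi\mathbf 1_a$, where $\mathbf 1_a$ is the indicator of group $a$. Then $|g|^2\le2n$. On group $a$, the entries of $g$ equal $\bar g=1-n_a/|\mathcal R|\ge1/2$. All other entries are nonpositive.

Let $Z$ have rows $z_j^\top$, and let $\gamma$ be the fitted coefficient of $z$. The residual vector is $g-\Pi Z\gamma$. Here $\Pi Z\gamma$ is the projection of $g$ onto a uniformly random $p$-dimensional subspace of the range of $\Pi$. Therefore
$$\Pi Z\gamma=\xi g+\sqrt{\xi(1-\xi)}\,|g|\,\omega,$$
where $\xi\sim\operatorname{Beta}(p/2,(N-a-p)/2)$ and $\omega$ is uniform on the unit sphere of $\operatorname{range}(\Pi)\cap g^\perp$.

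The mean $\bar z$ of the $z_j$ over $\mathcal R$ is independent of $\Pi Z$, and hence of $\gamma$. Standard Gaussian tail bounds give the following, except with probability $O(m^{-2})$:

- $p/(2N)\le\xi\le2p/N$;
- the least singular value of $\Pi Z$ is at least $\sqrt N/2$, so that $|\gamma|\le C\sqrt{pn}/N$;
- $|\omega_j|\le C\sqrt{\ln m/N}$ on group $a$, and $|\omega_j|\le C\sqrt{\ln N/N}$ for all $j$;
- $|\gamma^\top\bar z|\le C|\gamma|\sqrt{\ln m/N}\le p/(16N)$.

For small $c_3$, each residual in group $a$ is then at most
$$\bar g-\frac p{4N}+\frac{C\sqrt{pn\ln m}}N\le\bar g-\frac p{8N}.$$
Every other residual is at most $C\sqrt{pn\ln N}/N\le1/4$.

A new point from component $a$ has residual $\bar g-\gamma^\top(z-\bar z)$. With probability $1/2$ we have $\gamma^\top z\le0$, and this residual then exceeds all observed residuals by at least $p/(16N)$. A union bound gives this conclusion for all $a$ together.

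**Step 2: positive $\sigma$.** For $\sigma=0$, with probability tending to one, the matrix with rows $(1,s_j^\top)$ has all singular values between $N^{-C}$ and $N^C$. Indeed, every group is nonempty, and the Gaussian columns remain well conditioned after the group means are removed. Adding noise of standard deviation $\sigma=N^{-C'}$, with $C'$ a large constant, therefore preserves the margin from Step 1 for all new points except a vanishing fraction of each component.

Consequently, with probability at least $0.95$, a set of $\mathbb P_s$-measure at least $3\epsilon$ lies strictly beyond the observed range of one of the residuals.

**Step 3: rescaling.** Multiply coordinate $k$ by $R^{-k}$ for each $k\in[m]$. This does not change $\Delta$. Fix a sample with $\widehat\Sigma\succ0$, where $\widehat\Sigma$ refers to the unscaled data. By the Courant–Fischer theorem, the $i$th largest eigenvalue $\lambda_i$ after rescaling has order $R^{-2i}$ as $R\to\infty$.

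In the original coordinates, the corresponding face has a unit normal $\phi$ satisfying
$$(\widehat\Sigma\phi)_k=\lambda_iR^{2k}\phi_k,\qquad\forall k\in[m].$$
Thus $\phi_k\to0$ for $k>i$, and $(\widehat\Sigma\phi)_k\to0$ for $k<i$. Up to sign and scale, $\phi$ converges to the coefficient vector of the residual of coordinate $i$ on the earlier coordinates.

Every point found in Step 2 therefore lies outside the PCA box for all large $R$. Fatou's lemma, applied to the new point and then to the sample, gives a finite $R$ with $\mathbb P\{V(\mathcal S)>\epsilon\}\ge0.9$. ∎

## 7. Conclusion

Under log-concave uncertainty, using the same scenarios to choose both the directions and the ranges of a PCA box costs only a polylogarithmic factor in sample size. This holds for every positive definite covariance matrix, including those whose principal directions cannot be estimated. The cost is unbounded even for standard normal data. For mixtures of $K\le m/2$ components with polynomially large $\Delta$, the worst-case cost is a further factor $K$, up to logarithms.

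Three questions remain. First, the exponent $600$ is not optimized, and the logarithmic lower bound in Theorem 2 is only $(\ln m/\ln\ln m)^2$. Until this gap is narrowed, independent calibration data remain the way to obtain useful numerical constants. Second, the dependence on $\Delta$ may be removable. Third, it would be useful to know whether a modest enlargement of the box gives a nearly linear guarantee without any assumption on the distribution.
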